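\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\dotp}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\rA}{\varrho_{\mathrm{AFBA}}}
\newcommand{\rP}{\varrho_{\mathrm{PD3O}}}

\title{On the worst-case rates of AFBA and PD3O}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal-dual algorithms AFBA and PD3O minimize $f(x)+g(x)+h(Ax)$ with the same oracle calls, made in opposite orders. We ask whether they have the same worst-case linear rate. The two iterations are transposes of each other. We deduce that their rates agree for all stepsizes when one term is quadratic and the other two are general monotone operators. For three convex functions with $g$ and $h^*$ mildly strongly convex, we compute both rates exactly, in an enlarged stepsize range, and they agree again. However, the equality is false for convex functions in general, even when $f=0$. In particular, the worst-case rate of Chambolle--Pock can depend on which variable is extrapolated, although for monotone inclusions it never does.
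\end{abstract}

\section{Introduction}

This paper compares two algorithms for the problem
\begin{equation}\label{pb}
\operatorname*{minimize}_{x}\ f(x)+g(x)+h(Ax).
\end{equation}
All three functions are proper, closed and convex, $\nabla f$ is $L$-Lipschitz, and $A$ is a matrix of norm $\sigma>0$. Both algorithms look for a solution $(x^*,s^*)$ of the optimality system
\begin{equation}\label{kkt}
0\in\nabla f(x)+\partial g(x)+A^\top s,\qquad 0\in\partial h^*(s)-Ax,
\end{equation}
with a primal stepsize $r$ and a dual stepsize $\lambda/r$. They are AFBA~\cite{LP}, also called PDDY~\cite{SCMR}, and PD3O~\cite{Yan}. When $f=0$, they become the two forms of Chambolle--Pock~\cite{CP}: the first extrapolates the dual variable and the second extrapolates the primal one. They also apply when the three operators in~\eqref{kkt} are replaced by a cocoercive operator and two maximal monotone operators.

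Li and Yan~\cite{LY} relate both methods to one base algorithm and state a common stepsize condition that allows $\lambda\sigma^2>1$. Their comparison passes through the dual problem, so it exchanges the roles of $g$ and $h^*$. Also, the two iterations matched in~\cite[Section 2.2]{LY} evaluate $\nabla f$ at different points, so the match does not extend to general non-affine $f$. On a given problem, AFBA and PD3O generate different sequences. This leaves a basic question: \textit{with the same stepsizes and on the same class of problems, do they have the same worst-case linear rate?}

Table~\ref{tab} gives our answer. Its entries concern the true rates, and not only upper bounds on them. The contrast between the first and last rows is the main point. With $f=0$, the two orders are always equally fast on monotone inclusions, but on the subclass of convex problems one order can be strictly faster.

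\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
Problem class & Parameters & The two rates & Theorem\\ \hline\hline
one quadratic, two monotone operators & all & equal & \ref{thm:mon}\\
three convex functions & \eqref{range}, small moduli & equal and explicit & \ref{thm:exact}\\
three convex functions, $L$ zero or small & \eqref{example} & different & \ref{thm:gap}\\ \hline
\end{tabular}
\caption{Worst-case linear rates of AFBA and PD3O. The moduli are the strong convexity constants $\mu_g$ of $g$ and $\mu_h$ of $h^*$.}\label{tab}
\end{table}

The order of the operators was studied for Douglas--Rachford splitting in~\cite{BM}. The closest work is~\cite{NSJM}, where the two orders have the same sublinear ergodic rate for Douglas--Rachford and different ones for Davis--Yin splitting. We compare the exponential rates of the iterates themselves, and our separation needs no smooth term.

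For the convex class, the best earlier bound we know is \cite[Theorem 1]{CR}. If $rL<2$ and $\lambda\sigma^2\le1$, it gives AFBA a rate of at most
\begin{equation}\label{old}
\max\{(1+r\mu_g)^{-1/2},\ (1+2\lambda\mu_h/r)^{-1/2}\}.
\end{equation}
The analysis of PD3O for $\lambda\sigma^2>1$ is listed as open in~\cite{DY}. For small moduli, Theorem~\ref{thm:exact} replaces~\eqref{old} by the exact value, for both algorithms and beyond $\lambda\sigma^2=1$.

We borrow two tools. The first is the multiplier method of Zames and Falb~\cite{ZF}, which was adapted to linear rates in~\cite{LRP,ZSC}. Kharitenko and Scherer~\cite{KS} showed that this stability test is exact when the dimension is unrestricted; Lemma~\ref{lem:crit} is a version of that result for rates and several operators. The second is H-duality~\cite{KOPR,YG,SW}, in which a proof is carried to a transposed method by inverting its multipliers, subject to sign conditions. We prove the forms of both tools that we need.

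Throughout the paper, $\re B=(B+B^*)/2$ for a square matrix $B$. For $z$ on the unit circle we write $\xi=\re z$, so $|1-z|^2=2(1-\xi)$. We also set
\[
p=1+r\mu_g,\qquad q=1+\lambda\mu_h/r,\qquad \ell=rL,\qquad t=\lambda\sigma^2 .
\]
Section~\ref{sec:scheme} puts both algorithms in one scheme and defines the rate. Section~\ref{sec:conv} proves the three theorems.

\section{The Common Scheme}\label{sec:scheme}

Let $K(w)=K_0-wK_1$, where $K_0$ and $K_1$ are real square block matrices. We assume that $K_0$ is block triangular for some ordering of the blocks and has symmetric positive definite diagonal blocks. Given maximal monotone operators $T_i$ with $0\in T_i(0)$, the conditions
\begin{equation}\label{scheme}
\eta^k:=K_1X^{k-1}-K_0X^k,\qquad \eta_i^k\in T_i(X_i^k)\quad\text{for every block } i
\end{equation}
determine $X^1,X^2,\dots$ uniquely from $X^0$.

Each block is either \emph{frozen}, meaning $T_i=0$, or \emph{active}. In the \emph{monotone class}, the active $T_i$ are arbitrary. In the \emph{convex class}, they are subdifferentials of proper closed convex functions. As usual in worst-case analysis, the dimension is unrestricted: $K$ may be replaced by $K\otimes I_d$ for any $d$. The \emph{worst-case rate} is
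\[
\varrho(K)=\min\Big\{1,\ \limsup_{N\to\infty}E_N^{1/N}\Big\},\qquad E_N=\sup\|X^N\|,
\]
where the supremum is over all $d$, all operators of the class and all $\|X^0\|\le1$.

To fit the algorithms into~\eqref{scheme}, replace $f,g,h,A,s$ by $rf$, $rg$, $rh(\cdot/\sqrt\lambda)$, $\sqrt\lambda A$, $rs/\sqrt\lambda$. Both stepsizes become $1$ and $\|A\|^2=t$. The functions $g$, $h^*$ and $f^*$ are then strongly convex with moduli $p-1$, $q-1$ and $1/\ell$.

\subsection{Connection with AFBA}
In the rescaled variables, AFBA reads
\begin{align*}
s^k&=\prox_{h^*}(s^{k-1}+Ay^{k-1}),\\
x^k&=y^{k-1}-A^\top(s^k-s^{k-1}),\\
y^k&=\prox_g(x^k-A^\top s^k-\nabla f(x^k)).
\end{align*}
This is the base algorithm of~\cite{LY} with $\zeta^k=y^k+A^\top s^k$. With $c^k=\nabla f(x^k)$, it is equivalent to
\begin{align*}
0&\in\partial g(y^k)+y^k-y^{k-1}+A^\top(2s^k-s^{k-1})+c^k,\\
0&\in\partial h^*(s^k)+s^k-s^{k-1}-Ay^{k-1},\\
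0&\in\partial f^*(c^k)-y^{k-1}+A^\top(s^k-s^{k-1}).
\end{align*}
Move a solution $(x^*,s^*,\nabla f(x^*))$ to the origin and absorb the resulting constants into the operators. Put $T_1=\partial g-(p-1)I$, $T_2=\partial h^*-(q-1)I$ and $T_3=\partial f^*-\ell^{-1}I$. Then $X=(y,s,c)$ obeys~\eqref{scheme} with
\begin{equation}\label{K}
K(w)=\begin{bmatrix}(p-w)I&(2-w)A^\top&I\\-wA&(q-w)I&0\\-wI&(1-w)A^\top&\ell^{-1}I\end{bmatrix}.
\end{equation}
Conversely, every member of the convex class comes from a problem~\eqref{pb} with the given constants and the matrix $A\otimes I_d$. The monotone class corresponds in the same way to two strongly monotone operators and a cocoercive one. We write $\rA=\varrho(K)$.

\subsection{Connection with PD3O}
PD3O reads
\begin{align*}
y^k&=\prox_g(v^{k-1}),\\
s^k&=\prox_{h^*}\big((I-AA^\top)s^{k-1}+A(2y^k-v^{k-1}-\nabla f(y^k))\big),\\
v^k&=y^k-\nabla f(y^k)-A^\top s^k.
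\end{align*}
Put $c^k=\nabla f(y^k)$ for $k\ge1$, and write the starting point as $v^0=y^0-c^0-A^\top s^0$. Eliminating $v$ gives~\eqref{scheme} with the same operators $T_i$ and with
\begin{equation}\label{Kt}
K'(w)=\begin{bmatrix}(p-w)I&wA^\top&wI\\-(2-w)A&(q-w)I&(1-w)A\\-I&0&\ell^{-1}I\end{bmatrix}=JK(w)^\top J,
\end{equation}
where $J=\diag(I,-I,-I)$. Thus PD3O is the transpose of AFBA, up to signs. We write $\rP=\varrho(K')$.

\subsection{Quadratic terms and Chambolle--Pock}
A fixed quadratic term gives a frozen block. If $g$ or $h^*$ has constant Hessian $H$, replace $pI$ or $qI$ by $I+H$. If $f$ has constant Hessian $F^\top F$, substitute $c=F^\top\tilde c$. This multiplies the third block row by $F$ on the left and the third block column by $F^\top$ on the right, except that the corner block becomes $I$. In each case $K'=JK^\top J$ still holds.

If all three terms are quadratic, the iteration matrices are $K_0^{-1}K_1$ and $J(K_1K_0^{-1})^\top J$. They are similar, so no quadratic problem separates the two rates.

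If $f=0$, which we refer to as $L=0$, we delete the third block and obtain the two forms of Chambolle--Pock. Swapping the two remaining blocks shows that
\begin{equation}\label{mirror}
\rA(p,q,A)=\rP(q,p,-A^\top)\qquad\text{when }L=0.
\end{equation}
This is the primal-dual symmetry behind~\cite{LY}. When $p\ne q$, it compares two different classes.

\section{Convergence Analysis}\label{sec:conv}

\subsection{A criterion for the rate}
Fix $\rho\in(0,1)$ and put $R=1/\rho$. A \emph{$\rho$-multiplier} is a real Laurent series
\[
M(z)=m_0-\sum_{j\ne0}m_jz^j,\qquad m_j\ge0,
\]
which converges at $\rho$ and at $R$, with $M(\rho)\ge0$ and $M(R)\ge0$. For the monotone class we also require $m_j=m_{-j}$. On the unit circle,
\begin{equation}\label{pos}
\re M(z)\ge M(1)=\frac{M(\rho)+M(R)}2+\sum_{j\neq0}m_j\Big(\frac{R^j+R^{-j}}2-1\Big),
\end{equation}
and this is positive unless $M=0$. For $M\neq0$, splitting the Laurent series of $\log M$ gives
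\[
M(z)=M_+(z)M_-(1/z),
\]
where $M_\pm$ have real coefficients and are analytic and zero-free near the closed unit disc.

We identify a sequence with its generating series in $z$. For a bounded real sequence $\Gamma$, put $M[\Gamma]=m_0\Gamma_0-\sum_{j\ne0}m_j\Gamma_j$.

\begin{lemma}[Fundamental inequality]\label{lem:fund}
Let $T$ be an operator of the class and $M\ne0$ a $\rho$-multiplier for that class. Let $\eta^k\in T(x^k)$ for $k\ge0$, and put $\hat x^k=R^kx^k$, $\hat\eta^k=R^k\eta^k$. Then, for every $N$,
\[
\sum_{k=0}^N\dotp{(M_-\hat x)^k,(M_+\hat\eta)^k}\ge0.
\]
\end{lemma}

\begin{proof}
The Yosida approximation of $T$ belongs to the class and maps $x^k+\epsilon\eta^k$ to $\eta^k$. By letting $\epsilon\to0$ at the end, we may assume that $T$ is Lipschitz.

The sum involves only indices up to $N$. Truncate $M_-\hat x$ after index $N$, divide by $M_-$, and use the result as $\hat x$, with $\eta^k=Tx^k$. This leaves the terms up to $N$ unchanged and makes $\hat x$ and $\hat\eta$ square summable. Extend both by zero to $k<0$. By Parseval's identity, the sum now equals $M[\Gamma]$, where $\Gamma_j=\sum_k\dotp{\hat x^{k+j},\hat\eta^k}$.

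In the convex class, let $T=\nabla\phi$ with $\phi(0)=0$. Then $\Phi=\sum_kR^{2k}\phi(x^k)$ lies in $[0,\Gamma_0]$. Multiply $\phi(x^{k+j})\ge\phi(x^k)+\dotp{\eta^k,x^{k+j}-x^k}$ by $R^{2k}$ and sum over $k$. This gives $\Gamma_j\le\rho^j\Phi+R^j(\Gamma_0-\Phi)$, and hence
\[
M[\Gamma]\ge\Phi M(\rho)+(\Gamma_0-\Phi)M(R)\ge0.
\]
In the monotone class, summing $R^{2k}\dotp{x^{k+j}-x^k,\eta^{k+j}-\eta^k}\ge0$ gives $\Gamma_j+\Gamma_{-j}\le(\rho^j+R^j)\Gamma_0$. Since $m_j=m_{-j}$, we get $M[\Gamma]\ge\Gamma_0M(\rho)\ge0$.
\end{proof}

We say that $K$ has a \emph{$\rho$-certificate} if two conditions hold. First, the principal submatrix of $K(w)$ on the frozen blocks is invertible for $|w|\le R$. Let $S(w)$ be its Schur complement, with $S=K$ if no block is frozen. Second, there is $\mathbf M=\diag(M_iI)$, with one $\rho$-multiplier for each active block, such that
\begin{equation}\label{cert}
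\re\big[\mathbf M(z)S(Rz)\big]\succeq0\qquad\text{for }|z|=1,
\end{equation}
and this matrix is positive definite for at least one $z$. In particular, no $M_i$ is zero. The certificate is \emph{strict} if the matrix is positive definite for all $|z|=1$.

\begin{lemma}[Rate criterion]\label{lem:crit}
In either class, the following statements hold.
\begin{enumerate}
\item If $K$ has a $\rho$-certificate, then $\varrho(K)\le\rho$.
\item If $\varrho(K)<\rho$, then $K$ has a strict $\rho$-certificate.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Sufficiency.} Put $\hat X=\sum_{k\ge0}R^kX^{k+1}z^k$ and define $\hat\eta$ likewise. Then~\eqref{scheme} says that $\hat\eta=K_1X^0-K(Rz)\hat X$. Eliminating the frozen blocks gives
\[
\hat\eta_a=V(z)X^0-S(Rz)\hat X_a
\]
for the active parts, where $V$ depends only on $K$ and $R$ and is analytic near the closed disc.

Let $U=\mathbf M_-\hat X_a$ and $Z(z)=\mathbf M_+(z)S(Rz)\mathbf M_-(z)^{-1}$. On the circle, $\mathbf M_-^*Z\mathbf M_-=\mathbf M(z)S(Rz)$. So $\re Z$ is positive semidefinite on the circle and positive definite on an arc. Fix $\tau\in(0,1)$. By the Poisson formula, $\re Z(\tau z)\succeq\epsilon I$ for $|z|=1$ and some $\epsilon>0$.

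Put $U_N=\sum_{k\le N}\tau^kU^kz^k$. Lemma~\ref{lem:fund} and summation by parts give the first inequality below, and Parseval's identity gives the second:
\[
0\le\sum_{k=0}^N\tau^{2k}\dotp{U^k,(\mathbf M_+VX^0-ZU)^k}\le C\|X^0\|\,\|U_N\|_2-\epsilon\|U_N\|_2^2 .
\]
Hence $\|U(\tau\cdot)\|_2\le C\|X^0\|/\epsilon$. All blocks of $\hat X$ are obtained from $U$ and $X^0$ through matrices analytic near the closed disc. Therefore $\|X^{k+1}\|\le C'(\rho/\tau)^k\|X^0\|$, where $C'$ is independent of $d$ and of the operators. Let $\tau\to1$.

\textit{Necessity.} Suppose that the frozen submatrix has a null vector $x$ at some $|w|\le R$. Then $w\ne0$. Take each active $T_i$ to be the normal cone of $\{0\}$. Identifying $\mathbb C$ with $\RR^2$, we get the trajectory $w^{-k}x$, which contradicts $\varrho(K)<\rho$.

Let $\Omega$ be the compact set of pairs $(z,x)$ such that $|z|=1$, $x$ is a complex unit vector, and the frozen part of $K(Rz)x$ is zero. As the multipliers vary, the functions
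\[
(z,x)\mapsto\re\sum_{i\text{ active}}M_i(z)\,x_i^*(K(Rz)x)_i
\]
form a convex cone in $C(\Omega)$. If there is no strict certificate, this cone contains no strictly positive function. By the Hahn--Banach and Riesz theorems, some probability measure $\pi$ on $\Omega$ then gives each of these functions a nonpositive integral.

In $L^2(\pi)$, viewed as a real Hilbert space, define $X^k=(Rz)^{-k}x$. Then $\|X^k\|=\rho^k$, and $\eta^k=K_1X^{k-1}-K_0X^k=-K(Rz)X^k$ has zero frozen part. For an active block $i$,
\[
\dotp{X_i^k,\eta_i^l}=\rho^{k+l}\Gamma_{k-l},\qquad \Gamma_j=-\re\int z^jx_i^*(K(Rz)x)_i\,d\pi,
\]
and $M[\Gamma]\ge0$ for every multiplier $M$ of the class. For a cycle $k_1,\dots,k_n,k_{n+1}=k_1$, we have
\[
\sum_{a=1}^n\dotp{X_i^{k_a}-X_i^{k_{a+1}},\eta_i^{k_a}}=M[\Gamma],\qquad
M(z)=\sum_{a=1}^n\big(\rho^{2k_a}-\rho^{k_a+k_{a+1}}z^{k_{a+1}-k_a}\big).
\]
This $M$ vanishes at $\rho$ and $R$, and it has $m_j=m_{-j}$ when $n=2$. So the pairs $(X_i^k,\eta_i^k)$ form a cyclically monotone set in the convex case and a monotone set in the monotone case. The same holds after we add their limit $(0,0)$.

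For fixed $N$, the coordinates of $X^0,\dots,X^N$ span a finite-dimensional real subspace of $L^2(\pi)$, which we identify with $\RR^d$. A cyclically monotone set lies in the graph of a subdifferential~\cite[Theorem 24.8]{Roc}, and a monotone set lies in a maximal monotone graph. Thus $X^0,\dots,X^N$ is a trajectory of the class. So $E_N\ge\rho^N$ for all $N$, a contradiction.
\end{proof}

\begin{lemma}[Transposition]\label{lem:tr}
Let $\mathbf M$ be a $\rho$-certificate for $K$, and let $K'=JK^\top J$ with $J=\diag(\pm I)$.
\begin{enumerate}
\item Let $\chi>0$ on the unit circle. If every $\chi(z)/M_i(1/z)$ is a $\rho$-multiplier, then these functions form a $\rho$-certificate for $K'$.
\item If every $M_i$ contains only the powers $z^{-1},1,z$, then $\chi=(1-\rho z)(1-\rho/z)$ has this property.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Multiply~\eqref{cert} by $\mathbf M^{-1}$ on the left and by its adjoint on the right. Then transpose, conjugate by $J$, and multiply by $\chi$. The result is $\re[\chi\overline{\mathbf M}^{-1}JS^\top J]\succeq0$, with definiteness at the same points. Finally, $JS^\top J$ is the Schur complement for $K'$.

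2. The function $M_i$ is concave on $(0,\infty)$ and nonnegative at $\rho$ and $R$. So $M_i(1/z)$ is a positive multiple of $(1-az)(1-a'/z)$ with $a,a'\in[0,\rho]$. We have
\[
\frac{1-\rho z}{1-az}=1-\sum_{j\ge1}u_jz^j,\qquad u_j=(\rho-a)a^{j-1}.
\]
The $u_j$ are nonnegative and nonincreasing, with sum at most $1$. Define $u'_j$ from $a'$ in the same way. In the product $(1-\sum u_jz^j)(1-\sum u_j'z^{-j})$, the coefficient of $z^j$ for $j\ge1$ is $-u_j+\sum_{k\ge1}u_{j+k}u'_k\le0$. The same argument applies for $j\le-1$. Both factors converge absolutely and are nonnegative at $\rho$ and $R$. In the monotone class $a=a'$, so the product is symmetric.
\end{proof}

The sign argument in part 2 is a discrete form of Vigon's observation on products of Wiener--Hopf factors~\cite{Vig}.

\subsection{Equal rates for two monotone operators}

\begin{theorem}\label{thm:mon}
In the monotone class, every scheme with two active blocks satisfies $\varrho(K)=\varrho(JK^\top J)$. In particular, let one of $f,g,h^*$ be a fixed convex quadratic, and let the other two operators range over the monotone class. Then
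\[
\rA=\rP
\]
for every $A$, all moduli and all stepsizes.
\end{theorem}

\begin{proof}
Let $\varrho(K)<\rho<1$. Lemma~\ref{lem:crit} gives a certificate $(M_1,M_2)$. Since $m_j=m_{-j}$, both multipliers are real and positive on the circle. With $\chi=M_1M_2$, Lemma~\ref{lem:tr} shows that the swapped pair $(M_2,M_1)$ is a certificate for $JK^\top J$. Hence $\varrho(JK^\top J)\le\varrho(K)$; this is trivial if $\varrho(K)=1$. Exchange the two schemes for the reverse inequality.
\end{proof}

\subsection{The exact rate for three convex functions}
We now take the convex class with all three blocks active. Let $0<\ell<2$, put $\alpha=\ell/2$ and $\kappa=1-\alpha$, and let $\gamma\in(0,1/2)$ solve $\gamma+2\gamma^2=\kappa$. We assume that
\begin{equation}\label{range}
t<\frac{1+2\gamma}{1+\gamma}.
\end{equation}
The bound exceeds $1$ and tends to $4/3$ as $\ell\to0$. It is the range used for AFBA in~\cite[(5.11)]{DY}. Since $\kappa\le2\gamma$, it contains the range $t<(2+2\kappa)/(2+\kappa)$ of~\cite{LY}.

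Let $p,q>1$. For $1\le R\le p$, define $\nu=\nu(R)\in(0,1]$ and $\Theta(R)$ by
\begin{gather}
p-R=\frac{\alpha R(1-\nu)^2}{2\nu},\label{nu}\\
\Theta(R)=(q-R)\big[1-(R-1)(\kappa+\alpha\nu)\big]-\tfrac12t\alpha\nu(R-1)^2.\nonumber
\end{gather}
Let $R_*$ be the largest $R\in[1,\min\{p,q\}]$ with $\Theta(R)\ge0$. We have $\Theta(1)>0$, and $\Theta(q)<0$ if $q\le p$. So $1<R_*<q$, and either $R_*=p$ or $\Theta(R_*)=0$.

\begin{theorem}\label{thm:exact}
Assume $0<\ell<2$ and~\eqref{range}. There is $\varepsilon>0$, depending only on $\ell$ and $t$, such that for all $p,q\in(1,1+\varepsilon)$,
\[
\rA=\rP=1/R_* .
\]
A single problem with $d=2$ attains this rate for both algorithms.
\end{theorem}

\begin{proof}
Write $R=R_*$ and $\rho=1/R$, and put
\[
b_0=1-(R-1)(\kappa+\alpha\nu),\qquad b_1=\alpha\nu R+2\kappa R-1-\kappa .
\]
As $p,q\to1$, we have $R,\nu,b_0\to1$ and $b_1\to0$.

\textit{Upper bound.} Take $M_1=1$, $M_3=\nu/R$ and
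\[
M_2(z)=\frac{b_0+b_1(1-1/z)}R+\gamma(1-z)(1-1/z).
\]
For small $\varepsilon$, we have $b_1+\gamma R>0$, and $M_2(\rho)$ and $M_2(R)$ are close to $1$. So $M_2$ is a $\rho$-multiplier.

Let $|z|=1$ and $w=Rz$. For a complex vector $X=(y,s,c)$, put $u=A^\top s$ and $x=wy+(w-1)u$. By~\eqref{K}, the form $Q=\re X^*\mathbf M(z)K(w)X$ equals
\begin{align*}
Q={}&(p-R\xi)\|y\|^2+\re\big[(2-w-\overline{wM_2})\,y^*u\big]+\re[M_2(q-w)]\,\|s\|^2\\
&+\frac{\nu}{2\alpha R}\Big\|c-\alpha\Big(x-\frac R\nu y\Big)\Big\|^2-\frac{\alpha R}{2\nu}\Big\|(1-\nu z)y+\frac\nu R(1-w)u\Big\|^2 .
\end{align*}
Expand the last square. By~\eqref{nu} and $|1-\nu z|^2=(1-\nu)^2+\nu|1-z|^2$, the coefficient of $\|y\|^2$ becomes $\frac12\kappa R|1-z|^2$. Since $b_0+b_1=\kappa R+\alpha\nu$, the coefficient of $y^*u$ becomes
\[
2-w-\overline{wM_2}-\alpha(1-\nu\bar z)(1-w)=R|1-z|^2(\kappa-\gamma\bar z).
\]
Completing the square in $y$ gives
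\begin{equation}\label{sos}
\begin{aligned}
Q={}&\frac{\nu}{2\alpha R}\Big\|c-\alpha\Big(x-\frac R\nu y\Big)\Big\|^2+\frac{\kappa R}2|1-z|^2\Big\|y+\Big(1-\frac{\gamma\bar z}\kappa\Big)u\Big\|^2\\
&+\re[M_2(q-w)]\,\|s\|^2-D(z)\|u\|^2,
\end{aligned}
\end{equation}
where $D(z)=\frac R{2\kappa}|1-z|^2|\kappa-\gamma z|^2+\frac{\alpha\nu}{2R}|1-w|^2$. We have $\|u\|^2\le t\|s\|^2$ and
\begin{equation}\label{last}
R\big(\re[M_2(q-w)]-tD(z)\big)=\Theta(R)+(1-\xi)\Lambda(\xi),
\end{equation}
with the affine function
\[
\Lambda(\xi)=b_0R+b_1(q+R)+2\gamma R(q-R\xi)-tR\big[R(\kappa+\gamma^2/\kappa-2\gamma\xi)+\alpha\nu\big].
\]
As $p,q\to1$,
\[
\Lambda(1)\to1-t\,\frac{1+\gamma-4\gamma^2}{1+2\gamma},\qquad
\Lambda(-1)\to(1+4\gamma)\Big(1-t\,\frac{1+\gamma}{1+2\gamma}\Big).
\]
Both limits are positive by~\eqref{range}. So, for small $\varepsilon$, the form $Q$ is positive semidefinite on the circle and positive definite for $z\ne1$. Lemma~\ref{lem:crit} gives $\rA\le\rho$. Together with Lemma~\ref{lem:tr}, it also gives $\rP\le\rho$.

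\textit{Lower bound.} It suffices to find a real $X\ne0$ such that
\begin{equation}\label{orth}
\dotp{X_i,(K(R)X)_i}=0,\qquad i=1,2,3.
\end{equation}
Indeed, let $T_i$ be the normal cone of the subspace $\RR X_i$. Then $\rho^kX$ is a trajectory of AFBA. Moreover, the compression of $K(R)$ to $\prod_i\RR X_i$ is singular. By~\eqref{Kt}, so is the compression of $K'(R)$, and a null vector $X'$ of it gives the trajectory $\rho^kX'$ of PD3O.

If $R=p$, take $X=(y,0,0)$. Otherwise $\Theta(R)=0$. Take $d=2$ and restrict to a top singular pair of $A$, so that $y,s,c\in\RR^2$ and $u=\sqrt t\,s$. Fix a unit vector $y$ and set $c=\alpha(x-Ry/\nu)$, where $x=Ry+(R-1)u$. Conditions~\eqref{orth} for $i=2$ and $i=3$ become
\[
(q-R)\|u\|^2=tR\dotp{u,y},\qquad \|x\|=R/\nu .
\]
The first defines a circle through $u=0$ and $u=tRy/(q-R)$. At the former point, $\|x\|=R\le R/\nu$. At the latter, $\Theta(R)=0$ gives
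\[
\|x\|=R\Big(1+\frac{2b_0}{\alpha\nu(R-1)}\Big)>\frac R\nu
\]
for small $\varepsilon$. So both conditions hold at some point of the circle. At that point, \eqref{sos} and~\eqref{last} with $z=1$ give $Q=0$, which yields~\eqref{orth} for $i=1$.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:exact}, the common rate equals $1/(1+r\mu_g)$ if and only if
\[
4(2-p)(q-p)\ge t\ell(p-1)^2 .
\]
Otherwise $R_*=q-(1+o(1))\,t\ell(q-1)^2/4$ as $p,q\to1$.
\end{corollary}

\begin{proof}
Since $\nu(p)=1$, the displayed condition is $\Theta(p)\ge0$, and it implies $q>p$. If it fails, then $\Theta(R_*)=0$, and we use $\nu,b_0\to1$.
\end{proof}

In the first regime, the exact rate is the square of the primal term in~\eqref{old}, and a larger $\lambda$ changes nothing. In the second, $1-\varrho$ is proportional to $\lambda$ to first order. There the enlarged dual stepsize of~\cite{LY} speeds up both algorithms by the same factor.

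\subsection{Tightness: different rates for two convex functions}
The proof of Theorem~\ref{thm:mon} needs multipliers that are real on the circle. Those of the convex class need not be, and the conclusion itself then fails. Take any $A$, and choose
\begin{equation}\label{example}
p=4+\sqrt3,\qquad q=\sqrt3,\qquad t=4 .
\end{equation}

\begin{theorem}\label{thm:gap}
In the convex class with $L=0$ and the parameters~\eqref{example},
\[
\rP=\frac1{\sqrt3}<\rA .
\]
If $p$ and $q$ are exchanged, then $\rA=1/\sqrt3<\rP$. In both cases, the strict inequality between the two rates persists for all small $L>0$.
\end{theorem}

\begin{proof}
Let $R=\sqrt3$, $\rho=1/R$ and $\beta=2/R=(R+\rho)/2$. Then $\|A\|=2$ and
\[
\frac{K(Rz)}R=\begin{bmatrix}(2\beta+1-z)I&(\beta-z)A^\top\\-zA&(1-z)I\end{bmatrix},\qquad
\frac{K'(Rz)}R=\begin{bmatrix}(2\beta+1-z)I&zA^\top\\-(\beta-z)A&(1-z)I\end{bmatrix}.
\]

\textit{The rate of PD3O.} Take the $\rho$-multipliers $M_1=\beta-(z+1/z)/2$ and $M_2=(3-z^{-2})/2$. The diagonal blocks of $\re[\mathbf MK'(Rz)]/R$ are
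\[
(\beta-\xi)(2\beta+1-\xi)I\qquad\text{and}\qquad(1-\xi)(2+\xi)I.
\]
The off-diagonal block has norm $|W|$, where
\[
W=M_2(\beta-z)-M_1\bar z=\tfrac12(1-\bar z)\big(-3z+3\beta-2+(\beta-1)\bar z\big).
\]
Hence $|W|^2=\frac12(1-\xi)\big[(3\beta-2-(4-\beta)\xi)^2+(2+\beta)^2(1-\xi^2)\big]$. The product of the two diagonal coefficients minus $|W|^2$ equals
\[
(1-\xi^2)\Big[\xi^2-(6-2\sqrt3)\xi+4\sqrt3-\frac{16}3\Big].
\]
The bracket decreases on $[-1,1]$ and equals $6\sqrt3-31/3>0$ at $\xi=1$. So we have a $\rho$-certificate, and $\rP\le\rho$. Equality follows by taking $T_1$ to be the normal cone of $\{0\}$ and $T_2=0$, which gives $s^k=s^{k-1}/q$ when $y^0=0$.

\textit{The rate of AFBA.} Suppose that $\rA\le\rho$. Lemma~\ref{lem:crit} gives $\rho_n$-certificates with $\rho_n\downarrow\rho$. Scale each one so that its two constant coefficients sum to $1$. Then $m_j\le\rho_n^{|j|}$, so a subsequence converges coefficientwise and uniformly on the circle. By Fatou's lemma, the limits $M_1,M_2$ are $\rho$-multipliers, not both zero. They satisfy~\eqref{cert}, which on a top singular pair of $A$ gives
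\begin{equation}\label{det}
\big|M_1(\beta-z)-\overline{zM_2}\big|^2\le\re[M_1(2\beta+1-z)]\;\re[M_2(1-z)].
\end{equation}
Here $M_1$ and $M_2$ are evaluated at $z$. At $z=1$, the right side is zero. At $z=-1$, the inequality is $((\beta+1)M_1+M_2)^2\le4(\beta+1)M_1M_2$. Therefore
\begin{equation}\label{forced}
M_2(1)=(\beta-1)M_1(1),\qquad M_2(-1)=(\beta+1)M_1(-1).
\end{equation}
By~\eqref{pos}, both multipliers are nonzero, and we rescale so that $M_1(1)=1$.

Every nonzero multiplier satisfies $M(-1)=M(1)+2\sum_{j\text{ odd}}m_j$. By~\eqref{pos}, it also satisfies $M(1)\ge(\beta-1)\sum_{j\text{ odd}}m_j$. Thus
\[
1\le\frac{M(-1)}{M(1)}\le\frac{\beta+1}{\beta-1}.
\]
Equality on the left means that $M$ has only even powers. Equality on the right forces $m_j=0$ for $|j|\ge2$ and $M(\rho)=M(R)=0$, so $M$ is a multiple of $\beta-\xi$. By~\eqref{forced}, $M_1$ attains the left bound and $M_2$ attains the right bound. Hence $M_2=\beta-\xi$, and $M_1$ has only even powers.

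Let $m_j$ now denote the coefficients of $M_1$, and put $\delta=M_1'(1)=-\sum jm_j$. Since $3^k-1\ge2k$ for every integer $k$,
\[
0\le M_1(\rho)=1-\sum_{j\ne0}m_j(3^{-j/2}-1)\le1-\delta .
\]
Put $z=e^{i\omega}$ in~\eqref{det}, divide by $\omega^2$, and let $\omega\to0$. We obtain
\[
\big[1-(\beta-1)(1+\delta)\big]^2\le\beta(\beta-1).
\]
As $\delta\le1$, the left side is at least $(3-2\beta)^2>0.47$. The right side is below $0.18$. This contradiction proves $\rA>\rho$.

\textit{The remaining claims.} The statement with $p$ and $q$ exchanged follows from~\eqref{mirror}. For $L>0$, choose $\rho'$ strictly between the two rates at $L=0$. The slower algorithm still has rate above $\rho'$, because its class contains $f=0$. The faster one has a strict $\rho'$-certificate on its first two blocks. Append $M_3=1$. The parameter $\ell$ occurs only in the corner block $\ell^{-1}I$, so this is a certificate for all small $\ell$.
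\end{proof}

With the parameters~\eqref{example} and $f=0$, AFBA has rate at most $1/\sqrt3$ on every quadratic problem, since it shares its spectrum with PD3O. So its worst-case rate cannot be found by an eigenvalue computation on quadratic problems, such as the one in~\cite[Section 3.2]{LY}.

\section{Conclusions}
AFBA and PD3O are transposes of each other. This makes their worst-case linear rates equal when one term is quadratic and the others are general monotone operators. For three convex functions with small moduli, the rates are also equal, and they have an explicit value in the enlarged stepsize range. For convex functions in general, the rates can differ, and neither algorithm dominates.

The separating example uses $\lambda\sigma^2=4$, and our proof does not give the size of the gap. We do not know whether a gap can occur with $rL<2$ and $\lambda\sigma^2<4/3$, or in the monotone class with three active blocks.

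\end{document}
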